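\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{-1,1\}^d}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PE}{\mathrm{PE}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Err}{Err}

\title{The Round Complexity of Optimal Transport\\ by Conditional Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional flow matching (CFM) learns a flow between two arbitrary distributions in one round of simulation-free training. Many refinements try to make this flow an optimal transport (OT) by pairing samples within minibatches, changing the conditional paths, or retraining on the output of earlier models. We determine how many rounds such methods need. We allow arbitrary procedures for building training examples, unlimited data and capacity, and exact training. We require that each example use at most $B$ samples or model evaluations, and that models be used within a density ratio $L$ of their training inputs. In dimension $d$, every such method needs $\Omega(d/\log(BL))$ rounds. With fewer, there are marginals on which it does essentially no better than the independent coupling, although the optimal cost is smaller by any prescribed factor. The same holds for Schr\"odinger bridges. The bound is sharp: we give an algorithm with $B=4$ and $L=12$ that reaches any fixed accuracy per coordinate in $O(d)$ rounds, for all marginals on $[-1,1]^d$.
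\end{abstract}

\section{Introduction}

Flow matching fits the drift of an ordinary differential equation (ODE) by regression, so that the ODE need not be solved during training \citep{lipman,albergo,liu23}. \citet{tong} extended it to arbitrary conditioning variables, couplings and source distributions. They proved that if the static optimal transport plan can be sampled, this regression solves the dynamic OT problem, and that an entropic variant yields the probability flow of a Schr\"odinger bridge. Since the plan is usually unavailable, their OT-CFM algorithm computes it on minibatches. They identify the resulting error in high dimensions as a limitation.

A complementary approach is to train repeatedly, with each round learning from pairs generated by the previous one \citep{liu23,shi,gushchin}. Recent work quantifies the minibatch error \citep{boite,jeon} and studies the fixed points of particular iterations \citep{hertrich,chambolle}. These results leave the underlying question open. \emph{Can some choice of conditioning variable, conditional path and pairing rule, perhaps iterated a few times, produce optimal transport between arbitrary distributions?} Sample complexity bounds do not answer it. A trained model combines information from all minibatches, and one evaluation of it can search the entire dataset.

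Our \textbf{first main result} is a negative answer for all methods that learn conditional laws and do not rely on extrapolation. The number of rounds must grow linearly with the dimension, and a batch of size $B$ saves only a factor $\log B$. The result is unconditional, and it holds with perfect training.

Our \textbf{second main result} is that linearly many rounds suffice, with a constant batch size and no assumption on the marginals beyond bounded support.

Specifically:
\begin{enumerate}[nosep,label=(\arabic*),left=0pt]
\item We define a class of training schemes that contains CFM, its minibatch variants and their time-discretized iterations (\S\ref{sec:schemes}, \S\ref{sec:examples}).
\item We prove the $\Omega(d/\log(BL))$ lower bound and transfer it to the path energy of the exact CFM vector field (\S\ref{sec:lower}).
\item We give matching upper bounds, which identify the round complexity on the hypercube as $\Theta(d/\log B)$ (\S\ref{sec:upper}).
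\end{enumerate}

\section{Background: Flows, optimal transport and small sets}\label{sec:background}

We write $q_0,q_1$ for the source and target distributions on $\R^d$. The letters $c,C$ denote positive absolute constants, and all measurable spaces are standard Borel.

\subsection{Conditional flows}

In the framework of \citet{tong}, one draws a conditioning variable $z$ and follows a conditional vector field $u_t(\cdot|z)$ from an initial law $p_0(\cdot|z)$. This defines a random path $(X_t)_{t\in[0,1]}$ with marginals $p_t$. The CFM loss is minimized by
\begin{equation}\label{eq:marginal}
u_t(x)=\E[\dot X_t\mid X_t=x],
\end{equation}
which solves the continuity equation for $p_t$. The \emph{path energy} of this field is $\PE=\int_0^1\E\|u_t(X_t)\|^2\,dt$.

\subsection{Static and dynamic optimal transport}

The static OT cost $W_2^2(q_0,q_1)$ is the least value of $\E\|X-Y\|^2$ over couplings of $q_0$ and $q_1$. It is also the least path energy of a flow from $q_0$ to $q_1$ \citep{benamou}. Adding $2\sigma^2\KL(\pi\,\|\,q_0\otimes q_1)$ to the cost of a coupling $\pi$ gives the entropic problem, whose solution is the endpoint law of the Schr\"odinger bridge. For scale, two independent uniform points of $\cube$ have mean squared distance $2d$.

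\subsection{Small-set expansion}

Call $(a,b)$ a \emph{$\delta$-pair} if $a$ is uniform on $\cube$ and $b$ is obtained by flipping each coordinate of $a$ independently with probability $\delta$. We use the following case of two-function hypercontractivity.

\begin{theorem}[{\citealp[Chapters 9--10]{odonnell}}]\label{thm:sse}
Let $(a,b)$ be a $\delta$-pair with $0\le\delta\le1/2$. For all $S,T\subseteq\cube$,
\[
\PP(a\in S,\ b\in T)\le\big(\PP(a\in S)\,\PP(b\in T)\big)^{1/(2-2\delta)}.
\]
\end{theorem}

\section{Training schemes: Couplings from rounds of flow matching}

\subsection{Schemes and coverage}\label{sec:schemes}

Fix integers $R\ge1$ and $B\ge2$, and a number $L\ge1$. An \textbf{$(R,B,L)$-scheme} consists of $R$ training programs and a final sampling program. The programs are randomized, may compute arbitrary measurable functions, and access the marginals only through \emph{calls}. One run of a program makes at most $B$ calls, chosen adaptively. A call requests either a fresh sample of $q_0$ or $q_1$, or an evaluation of an earlier model at an input of the program's choice.

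The $r$th training program outputs an example $(x,u)$, consisting of an input and a target in arbitrary spaces. It may instead discard its run. Let $P_r$ be the resulting sub-probability measure on examples. Training is perfect: \emph{model $r$, evaluated at $x$, returns a sample of the exact conditional law $P_r(du\mid x)$.} The final program outputs a pair $(X,Y)\in\R^d\times\R^d$, which is the learned coupling. When $R=1$, no model is evaluated during training, so the scheme is simulation-free.

\paragraph{Coverage.} A small training loss says little about inputs that almost never occur in training. Regard the model index as part of the input, and let $p$ be the sum of the input marginals of the earlier $P_r$. For a given $k$, let $m$ be the sub-probability law of the input submitted to a model at the $k$th call of a program. The scheme is \textbf{covered} on $(q_0,q_1)$ if
\begin{equation}\label{eq:cover}
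m\le Lp\qquad\text{at every call of every program.}
\end{equation}
This is the analogue of concentrability in reinforcement learning \citep{munos}.

\paragraph{Schemes that are not covered.} To include all schemes in one statement, we discard runs that stray far from the training inputs. Put $s(x)=L^{-1}(dm/dp)(x)$, with $s=\infty$ on the singular part, where $m$ counts only runs not yet discarded. A call at $x$ is answered with probability
\begin{equation}\label{eq:guard}
\varphi(s)=\Big(1+\frac{(s-1)_+^2}{Bs}\Big)^{-1},\qquad \varphi(0)=1,\quad\varphi(\infty)=0,
\end{equation}
and otherwise the run is discarded. We call this rule the \emph{guard}. Since $\varphi=1$ on $[0,1]$, it never acts on a covered scheme. For such schemes our results describe the unmodified algorithm in its infinite-data limit.

\subsection{Examples of schemes}\label{sec:examples}

Given a random path $(X_t)$ and a number of steps $n$, train on the input $(k,X_{k/n})$ and the target $X_{(k+1)/n}$, with $k$ uniform in $\{0,\dots,n-1\}$. The learned Markov chain, started from $p_0$, has law $p_{k/n}$ after $k$ steps. Running it is therefore covered with $L=n$. Table~\ref{tab:schemes} lists schemes obtained in this way. In each case coverage follows from the fact that flow matching preserves marginals.

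\begin{table}[t]
\centering
\caption{Covered schemes. The first four use exact transition laws on a grid of $n$ steps, with paths whose endpoints have laws $q_0,q_1$. The minibatch size is $M$.}\label{tab:schemes}
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Rounds & Calls $B$ & Ratio $L$\\
\midrule
Independent CFM \citep{tong} & $1$ & $O(n)$ & $n$\\
Minibatch OT-CFM and SB-CFM \citep{tong} & $1$ & $O(M+n)$ & $n$\\
Discrete-time iterative Markovian fitting \citep{gushchin} & any & $O(n)$ & $n$\\
Discrete-time reflow, with minibatch OT in each round & any & $O(Mn)$ & $n$\\
\midrule
Algorithm~\ref{alg:boost} & $O(d)$ & $4$ & $12$\\
\bottomrule
\end{tabular}
\end{table}

The class is much larger than these examples. Paths may be nonlinear, depend on the whole batch, or live in an auxiliary space. One round may train several models at once, including classifiers and denoisers. Averaging $M$ answers estimates a regression function with error $O(M^{-1/2})$, so ODE solvers can also be run, subject to the guard.

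\subsection{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/2$ and $0<\delta\le1/4$, and suppose that
\begin{equation}\label{eq:budget}
R\log(BL)+\log(d/\varepsilon)\le c\,\varepsilon^2\delta d .
\end{equation}
For every $(R,B,L)$-scheme there are distributions $q_0,q_1$ on $\cube$ with the following properties.
\begin{enumerate}[nosep,label=(\alph*)]
\item $W_2^2(q_0,q_1)\le8\delta d$, and the independent coupling costs at most $(1+\varepsilon)2d$.
\item Suppose the final run survives with probability at least $1/2$, and let $(X,Y)$ be its output given survival. If the laws of $X$ and $Y$ are within $\varepsilon^2\delta d/32$ of $q_0$ and $q_1$ in $W_2^2$, then
\[
\E\|X-Y\|^2\ge(1-3\varepsilon/8)^2\,2d\ge(1-\varepsilon)\,2d .
\]
\end{enumerate}
\end{theorem}

Proofs are collected in Appendix~\ref{app:proofs}. For small fixed $\varepsilon$ and $\delta$, the theorem says that $o(d/\log(BL))$ rounds achieve almost none of the available reduction in cost. Taking $\varepsilon=1/2$ and the smallest admissible $\delta$ shows that a scheme with correct marginals has worst-case approximation ratio
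\[
\Omega\Big(\frac{d}{R\log(BL)+\log d}\Big).
\]
The hard marginals have at most $e^{\varepsilon^2d/100}$ atoms each. Their entropic plan therefore costs at most $8\delta d+\sigma^2\varepsilon^2d/50$. For $\delta\le1/16$ and $\sigma\le1$, the scheme thus also fails to approximate the Schr\"odinger bridge.

The bound applies to the exact vector field (\ref{eq:marginal}), with no discretization.

\begin{corollary}\label{cor:cfm}
Assume (\ref{eq:budget}) with a smaller $c$. Consider $R-1$ training programs, followed by a program that always outputs a $C^2$ random path $(X_t)$. Suppose that, for all $q_0,q_1$ on $\cube$:
\begin{enumerate}[nosep,label=(\roman*)]
\item each program makes at most $B$ calls and satisfies (\ref{eq:cover});
\item $\E\|\dot X_t\|^2\le B^2$ and $\E\|\ddot X_t\|^2\le B^2$ for all $t$;
\item $W_2^2(p_j,q_j)\le\varepsilon^2\delta d/32$ for $j=0,1$.
\end{enumerate}
Then there are $q_0,q_1$ with $W_2^2(q_0,q_1)\le8\delta d$ and $\PE\ge(1-\varepsilon)2d$.
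\end{corollary}

For $R=1$ the coverage condition is vacuous. Thus no CFM objective satisfying (ii) and (iii), whatever its conditioning variable and conditional paths, approximates dynamic OT for all marginals unless $B$ is exponential in $d$.

\paragraph{The hard marginals.} Draw independent $\delta$-pairs $(a_i,b_i)$ for $i=1,\dots,N$. Let $q_0$ and $q_1$ be the empirical measures of the $a_i$ and the $b_i$. Partners are close, while $a_i$ and $b_j$ are nearly orthogonal for $i\ne j$. Put
\[
E(a,b)=\{(x,y):\|x-a\|^2\le\delta d/2,\ \|y-b\|^2\le\delta d/2\}.
\]

\begin{proposition}\label{prop:planted}
Let $0<\delta\le1/4$ and $2\le N\le e^{d/4}$. On these random marginals, an $(R,B,L)$-scheme outputs a point of $\bigcup_iE(a_i,b_i)$ with probability at most $(BL)^{CR}\,d\,N^{-\delta/4}$.
\end{proposition}

This does not follow by counting samples. If partners differed in just one coordinate, a single round with $B,L=O(d)$ would find them all: train a classifier that recognizes the atoms of $q_1$, and test each neighbor of $a_i$. The proof has to exclude every lookup of this kind, including lookups whose keys were learned in earlier rounds.

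\paragraph{Idea of the proof.} View the law of a program's state as a function of the dataset. Inserting $a$ changes this law by about $1/N$, and so does inserting $b$. A scheme that pairs partners must also have a \emph{mixed} difference in $(a,b)$ of order $1/N$. A call creates an appreciable mixed difference only at inputs whose conditional laws or probabilities are sensitive to both insertions. We slightly modify the scheme by averaging over added Poisson points. An entropy inequality then shows that each input is sensitive to only a small set of insertions. By Theorem~\ref{thm:sse}, $a$ and $b$ rarely both lie in such sets. Finally, a call amplifies the existing mixed difference of the state by at most $1+3/B$. A whole round therefore loses only a factor polynomial in $BL$.

\subsection{Matching upper bounds}\label{sec:upper}

Algorithm~\ref{alg:boost} maintains a generator of pairs and two classifiers that compare its marginals with $q_0$ and $q_1$. Each round thins out pairs that are expensive or have an overrepresented endpoint.

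\begin{algorithm}[t]
\caption{Training program for round $r$}\label{alg:boost}
\begin{algorithmic}
\State \textbf{Input:} penalty $\kappa$, step size $\gamma$.
\If{$r=1$}
\State $x_0\sim q_0$; \quad $x_1\sim q_1$
\Else
\State $(x_0,x_1)\gets$ model $r-1$ at the input ``pair''
\State $s_j\gets$ model $r-1$ at the input $(j,x_j)$, for $j=0,1$
\State Discard the run with probability $\gamma\big(\|x_0-x_1\|^2/(4d)+\kappa s_0+\kappa s_1\big)/(1+2\kappa)$
\EndIf
\State With probability $1/3$, \Return input ``pair'' and target $(x_0,x_1)$
\State Draw $j,s$ uniformly from $\{0,1\}$; if $s=0$, replace $x_j$ by a fresh sample of $q_j$
\State \Return input $(j,x_j)$ and target $s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eta\le1$, $\kappa=2/\eta^2$, $\gamma=\eta/(4+8\kappa)$ and $R=\lceil\gamma^{-2}d\log\lceil8/\eta\rceil\rceil$. Run Algorithm~\ref{alg:boost} for $R$ rounds, and let $(X,Y)$ be the answer of a uniformly chosen model at the input ``pair''. For all $q_0,q_1$ on $[-1,1]^d$, this is a covered $(R,4,12)$-scheme. The laws of $X$ and $Y$ are within $\eta$ of $q_0$ and $q_1$ in total variation, and
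\[
\E\|X-Y\|^2\le W_2^2(q_0,q_1)+4\eta d .
\]
\end{theorem}

Say that a scheme \emph{solves OT on the hypercube} if, for all $q_0,q_1$ on $\cube$, its final run survives with probability at least $1/2$, its marginal errors in $W_2^2$ are at most $d/2048$, and its cost is at most $W_2^2(q_0,q_1)+d/4$.

\begin{corollary}\label{cor:tight}
For large $d$, $2\le B\le e^{cd}$ and $2\le L\le B^2$, the least $R$ for which an $(R,B,L)$-scheme solves OT on the hypercube is $\Theta(d/\log B)$.
\end{corollary}

For $B=4$ and $L=12$, Algorithm~\ref{alg:boost} attains this order with inputs and targets of dimension $O(d)$. Our scheme for growing $B$ uses exponentially long targets. Its role is to show that the lower bound cannot be improved within the class.

\section{Related work}

\paragraph{Minibatch and iterated flow matching.} Minibatch couplings were brought to flow matching by \citet{tong} and \citet{pooladian}. Convergence rates in the batch size are known in the semidiscrete case \citep{boite,jeon}. \citet{hertrich} construct non-optimal fixed points of rectified flow, even with gradient velocities. \citet{chambolle} show that limit points of reflow with minibatch OT are cyclically monotone up to the batch size. Each of these results concerns a specified coupling rule or iteration, whereas Theorem~\ref{thm:lower} holds for all designs in our class.

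\paragraph{Hardness of optimal transport.} Existing lower bounds restrict samples or statistical queries \citep{nilesweed,balakrishnan}, or rest on complexity assumptions \citep{taskesen}. They do not apply to models that are trained exactly and have unlimited capacity. \citet{beigi} ask for low-cost transports computable in time polynomial in the dimension, and give positive results for product sources. \citet{gupta} show, under a cryptographic assumption, that accurate diffusion scores do not suffice for posterior sampling.

\paragraph{Sources of the techniques.} Random close pairs and hypercontractivity are standard in lower bounds for locality-sensitive hashing \citep{motwani,andoni}, which are the closest precedents for our proof. Round lower bounds are known for distributed matching \citep{kuhn} and parallel computation \citep{roughgarden}, and \citet{haitner} study recursive conditional sampling oracles in cryptography. The new ingredients here are the mixed difference as a measure of progress and the smoothing that controls it through nested, data-dependent models. Algorithm~\ref{alg:boost} adapts known ideas: multiplicative weights \citep{arora} and classifier-based reweighting of generators \citep{grover,azadi}. Its entropy potential also underlies the analysis of Sinkhorn's algorithm by \citet{altschuler}.

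\section{Conclusion}

One round of flow matching connects two distributions. Connecting them at nearly optimal cost takes $\Theta(d/\log B)$ rounds in the worst case, even with perfect training. Better conditional paths or pairing rules cannot remove this dependence on the dimension.

The result has limits. The hard source is a data distribution, so the theorem says nothing about a standard Gaussian source. It does not cover exact extrapolation beyond the guard, as used by idealized iterative proportional fitting \citep{debortoli}, or infinite-precision ODE solutions in intermediate rounds. Nor does it cover objectives whose solution is not a conditional law or mean, such as gradient-constrained regression \citep{liu22} and optimization over dual or convex potentials \citep{korotin,kornilov}. A method for general marginals with a dimension-free number of rounds must use an exponentially large $BL$ or some ingredient outside our class.

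\begin{thebibliography}{99}\small
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo} M. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem[Altschuler et al.(2017)]{altschuler} J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[Andoni and Razenshteyn(2016)]{andoni} A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. \emph{SoCG}, 2016.
\bibitem[Arora et al.(2012)]{arora} S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 2012.
\bibitem[Azadi et al.(2019)]{azadi} S. Azadi, C. Olsson, T. Darrell, I. Goodfellow, and A. Odena. Discriminator rejection sampling. \emph{ICLR}, 2019.
\bibitem[Balakrishnan(2026)]{balakrishnan} S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.
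\bibitem[Beigi et al.(2025)]{beigi} S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
\bibitem[Benamou and Brenier(2000)]{benamou} J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numerische Mathematik}, 2000.
\bibitem[Bo\"it\'e et al.(2026)]{boite} S. Bo\"it\'e, J. Delon, and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
\bibitem[Chambolle and Hertrich(2026)]{chambolle} A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
\bibitem[De Bortoli et al.(2021)]{debortoli} V. De Bortoli, J. Thornton, J. Heng, and A. Doucet. Diffusion Schr\"odinger bridge with applications to score-based generative modeling. \emph{NeurIPS}, 2021.
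\bibitem[Grover and Ermon(2018)]{grover} A. Grover and S. Ermon. Boosted generative models. \emph{AAAI}, 2018.
\bibitem[Gupta et al.(2024)]{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
\bibitem[Gushchin et al.(2024)]{gushchin} N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev, and A. Korotin. Adversarial Schr\"odinger bridge matching. \emph{NeurIPS}, 2024.
\bibitem[Haitner et al.(2007)]{haitner} I. Haitner, J. Hoch, O. Reingold, and G. Segev. Finding collisions in interactive protocols. \emph{FOCS}, 2007.
\bibitem[Hertrich et al.(2025)]{hertrich} J. Hertrich, A. Chambolle, and J. Delon. On the relation between rectified flows and optimal transport. \emph{NeurIPS}, 2025.
\bibitem[Jeon(2026)]{jeon} J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
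\bibitem[Kornilov et al.(2024)]{kornilov} N. Kornilov, P. Mokrov, A. Gasnikov, and A. Korotin. Optimal flow matching: learning straight trajectories in just one step. \emph{NeurIPS}, 2024.
\bibitem[Korotin et al.(2023)]{korotin} A. Korotin, D. Selikhanovych, and E. Burnaev. Neural optimal transport. \emph{ICLR}, 2023.
\bibitem[Kuhn et al.(2016)]{kuhn} F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. \emph{Journal of the ACM}, 2016.
\bibitem[Lipman et al.(2023)]{lipman} Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Liu(2022)]{liu22} Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem[Liu et al.(2023)]{liu23} X. Liu, C. Gong, and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
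\bibitem[Motwani et al.(2007)]{motwani} R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM Journal on Discrete Mathematics}, 2007.
\bibitem[Munos and Szepesv\'ari(2008)]{munos} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 2008.
\bibitem[Niles-Weed and Rigollet(2019)]{nilesweed} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.
\bibitem[O'Donnell(2014)]{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pooladian et al.(2023)]{pooladian} A.-A. Pooladian, H. Ben-Hamu, C. Domingo-Enrich, B. Amos, Y. Lipman, and R. Chen. Multisample flow matching: straightening flows with minibatch couplings. \emph{ICML}, 2023.
\bibitem[Roughgarden et al.(2018)]{roughgarden} T. Roughgarden, S. Vassilvitskii, and J. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{Journal of the ACM}, 2018.
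\bibitem[Shi et al.(2023)]{shi} Y. Shi, V. De Bortoli, A. Campbell, and A. Doucet. Diffusion Schr\"odinger bridge matching. \emph{NeurIPS}, 2023.
\bibitem[Ta\c{s}kesen et al.(2022)]{taskesen} B. Ta\c{s}kesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is \#P-hard. arXiv:2203.01161, 2022.
\bibitem[Tong et al.(2024)]{tong} A. Tong, K. Fatras, N. Malkin, G. Huguet, Y. Zhang, J. Rector-Brooks, G. Wolf, and Y. Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{TMLR}, 2024. arXiv:2302.00482.
\end{thebibliography}

\appendix

\section{Proofs of theorems}\label{app:proofs}

Put $\Lambda=BL\ge2$. For a signed measure, $\|\cdot\|$ is the mass of its absolute value. The norm of a pair of measures is the sum of their norms.

\subsection{A call as a map on measures}

Treat the data as model $0$, with $P_0=\delta_0\otimes q_0+\delta_1\otimes q_1$. Each of its two inputs has mass one, so data calls always pass the guard. By adding unused data calls, we may assume that every run that is not discarded makes exactly $B$ calls. Let $Q_r=P_0+\dots+P_{r-1}$, where the summands live on disjoint spaces.

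For finite nonnegative measures $U,V$, define
\[
g(U,V)=\frac{U\otimes V}{z(\|U\|,\|V\|)},\qquad z(m,p)=p+\frac{(m-p/B)_+^2}{m},
\]
with $z(0,p)=p$ and $g(0,0)=0$. Let $A$ be a measure on program states, each of which specifies its next input $x$, and let $Q$ be a measure on examples. Disintegrate both over $x$ as $A=\int A_x\,\lambda(dx)$ and $Q=\int Q_x\,\lambda(dx)$. Only countably many measures will be compared at any call, so one $\lambda$ serves for all of them. Set
\[
\G(A,Q)=\int g(A_x,\Lambda Q_x)\,\lambda(dx).
\]
This does not depend on $\lambda$, because $g$ is homogeneous of degree one. Since $\Lambda p/z(m,\Lambda p)=\varphi(m/(Lp))$, it is exactly the joint law of the state and the answer after a guarded call. Program $r$ therefore has the form
\begin{equation}\label{eq:run}
A_k=K_k\,\G(A_{k-1},Q_r)\quad(1\le k\le B),\qquad P_r=A_B .
\end{equation}
The initial law $A_0$ and the sub-Markov kernels $K_k$ depend on $r$ but not on the data. The output law of the scheme is $P_{R+1}$.

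\begin{lemma}\label{lem:calculus}
The map $g$ has the following properties, for an absolute constant $C_0$.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\|g(U,V)-g(U',V')\|\le(1+2/B)\|U-U'\|+2\|V-V'\|$.
\item Let $w_{00}\ne0$, $w_{10}$, $w_{01}$, $w_{11}$ be pairs of nonnegative measures. Put $\alpha=\|w_{10}-w_{00}\|$, $\beta=\|w_{01}-w_{00}\|$ and $e=(e_1,e_2)=w_{11}-w_{10}-w_{01}+w_{00}$. If $0<\theta\le1/(C_0B^2)$, then
\begin{align*}
\|g(w_{11})-g(w_{10})-g(w_{01})+g(w_{00})\|\le{}&(1+3/B)\|e_1\|+3\|e_2\|+3C_0B\theta(\alpha+\beta)\\
&+4\min(\alpha,\beta)\,\mathbf 1\{\min(\alpha,\beta)>\theta\|w_{00}\|\}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $m=\|U\|$ and $p=\|V\|$. Since $(m-p/B)_+^2/m\ge m-2p/B$ and $B\ge2$, we have $z\ge\max(m,p)$. Away from the origin,
\[
z_m=\Big(1-\frac{p^2}{B^2m^2}\Big)_+\in[0,1],\qquad z_p=1-\frac2B\Big(1-\frac p{Bm}\Big)_+\in[0,1].
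\]
At $w=(U,V)\neq0$, the derivative in a direction $(f_1,f_2)$ with signed total masses $\bar f_1,\bar f_2$ is
\begin{equation}\label{eq:derivative}
g'(w)(f_1,f_2)=f_1\otimes\frac Vz+\frac Uz\otimes f_2-(z_m\bar f_1+z_p\bar f_2)\,\frac Uz\otimes\frac Vz .
\end{equation}
Direct computation gives $mz_m\le z-p+2p/B$. With $y=p/z\le1$, the terms containing $f_1$ thus have norm at most
\[
\big(y+y(1-y+2y/B)\big)\|f_1\|\le(1+2/B)\|f_1\| .
\]
The terms containing $f_2$ have norm at most $2\|f_2\|$. As $g$ is continuous at $0$, integration along a segment proves (a).

(b) Set $g'(0)=0$. We claim that for all nonnegative pairs $w\ne0$ and $w'$,
\begin{equation}\label{eq:hessian}
\|g'(w')-g'(w)\|_{\rm op}\le C_0B\,\|w'-w\|/\|w\| .
\end{equation}
If $\|w'-w\|>\|w\|/2$, this follows from $\|g'\|_{\rm op}\le2$. For the other case, note that $\nabla z$ is continuous away from the origin. The second derivatives of $z$ vanish for $m<p/B$, and are bounded by $2/m\le3B/(m+p)$ for $m>p/B$. Hence $U/z$, $V/z$, $z_m$ and $z_p$ are $CB/\|w\|$-Lipschitz on the nonnegative pairs within distance $\|w\|/2$ of $w$. Each has norm at most one, so (\ref{eq:derivative}) gives the claim.

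By symmetry assume $\alpha\le\beta$. Let $f=w_{10}-w_{00}$, $w_t=w_{00}+tf$ and $w'_t=(1-t)w_{01}+tw_{11}$. Since $w_{11}-w_{01}=f+e$, the mixed difference of $g$ equals
\[
\int_0^1g'(w'_t)e\,dt+\int_0^1\big(g'(w'_t)-g'(w_t)\big)f\,dt .
\]
The first integral has norm at most $(1+2/B)\|e_1\|+2\|e_2\|$. The second always has norm at most $4\alpha$. If $\alpha\le\theta\|w_{00}\|$, compare both derivatives with $g'(w_{00})$ using (\ref{eq:hessian}). This bounds the second integral by $C_0B\theta(2\alpha+\beta+\|e\|)$, and $C_0B\theta\le1/B$.
\end{proof}

\subsection{Smoothing over datasets}

A \emph{dataset} $D$ is a finite multiset in $\Omega=\cube\times\{0,1\}$. In a $\delta$-pair, $a$ carries the label $0$ and $b$ the label $1$. A \emph{family} $F$ assigns a finite nonnegative measure on a fixed space to every dataset. Write $\Delta_vF(D)=F(D+v)-F(D)$ for $v\in\Omega$, and define
\[
\Lip F=N\sup_{D,v}\|\Delta_vF(D)\|,\qquad
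\Int F=N\sup_D\E\|\Delta_a\Delta_bF(D)\|,
\]
where the expectation is over a $\delta$-pair. We say that $F$ has \emph{range at most} $\ell\ge0$ if there is a probability measure $\nu$ with $F(D)\le e^\ell\nu$ for all $D$. A fixed sub-Markov kernel increases none of these three quantities. Both $\Lip$ and $\Int$ are subadditive, and a sum of two families of range at most $\ell$ has range at most $\ell+\log2$.

Let $\Gamma$ be a random dataset whose multiplicities are independent Poisson variables of mean $\mu=2^{-d}\sqrt N$. Given $F$ and $\nu$ as above, define
\[
SF(D)=\E F(D+\Gamma)+\nu/N .
\]

\begin{lemma}\label{lem:smooth}
Smoothing increases neither $\Lip$ nor $\Int$. For every $D$,
\[
\nu/N\le SF(D)\le2e^\ell\nu,\qquad \|SF(D)-F(D)\|\le(2\Lip F+1)/\sqrt N .
\]
If $v$ is uniform among the points of $\Omega$ with a given label, the densities $f_D=dSF(D)/d\nu$ satisfy
\begin{equation}\label{eq:hellinger}
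\E_v\big(\sqrt{f_{D+v}}-\sqrt{f_D}\big)^2\le\frac{\ell+\log2N}{\sqrt N}\,f_D\qquad\nu\text{-almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
The assertions before (\ref{eq:hellinger}) follow from the triangle inequality and $\E|\Gamma|=2\sqrt N$. For (\ref{eq:hellinger}), fix $D$ and a point of the underlying space. Let $h(\Gamma)$ be the density of $F(D+\Gamma)+\nu/N$ at this point. Then $1/N\le h\le2e^\ell$ and $\E h=f_D$.

Let $\Gamma'$ have density $h/f_D$ with respect to the law of $\Gamma$, so that $\KL(\Gamma'\|\Gamma)\le\ell+\log2N$. Put $\rho_v=f_{D+v}/f_D$. The Poisson identity $\E[\Gamma(v)h(\Gamma)]=\mu\,\E h(\Gamma+v)$ gives $\E\Gamma'(v)=\mu\rho_v$. Apply the Gibbs variational inequality to the function $\sum_v\Gamma(v)\log\rho_v$:
\[
\KL(\Gamma'\|\Gamma)\ge\mu\sum_{v\in\Omega}(\rho_v\log\rho_v-\rho_v+1)\ge\mu\sum_{v\in\Omega}(\sqrt{\rho_v}-1)^2 .
\]
The last step uses $\log\rho\ge2(1-\rho^{-1/2})$. Restrict the sum to one label and multiply by $f_D/\sqrt N$.
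\end{proof}

\begin{lemma}\label{lem:call}
Assume $C_0B^2\le N^{1/8}$. Let the families $A,Q$ have ranges at most $\ell_A,\ell_Q\le\ell$. Then $F=\G(SA,SQ)$ has range at most $\ell_A+\ell_Q+\log4N$, and
\begin{align*}
\Lip F&\le(1+2/B)\Lip A+2\Lambda\Lip Q,\\
\Int F&\le(1+3/B)\Int A+3\Lambda\Int Q+C(B+\ell+\log2N)\,N^{-\delta/4}(\Lip A+\Lambda\Lip Q).
\end{align*}
\end{lemma}

\begin{proof}
Let $\nu_A,\nu_Q$ be the reference measures. By Lemma~\ref{lem:smooth}, the conditional law of $SQ(D)$ given $x$ is at most $2Ne^{\ell_Q}$ times that of $\nu_Q$, and $SA(D)\le2e^{\ell_A}\nu_A$. Since $g(U,V)\le U\otimes V/\|V\|$, the range bound follows. The bound on $\Lip F$ follows from Lemma~\ref{lem:calculus}(a).

For the last bound, fix $D$ and an input $x$. Let $w_{00},w_{10},w_{01},w_{11}$ be the values of $((SA)_x,\Lambda(SQ)_x)$ at the datasets $D$, $D+a$, $D+b$ and $D+a+b$. Put $W=\|w_{00}\|$. If $W=0$, all four pairs vanish by Lemma~\ref{lem:smooth}, so assume $W>0$. We apply Lemma~\ref{lem:calculus}(b) with $\theta=N^{-1/8}$. Note that $\alpha$ depends only on $a$, and $\beta$ only on $b$.

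Let $H$ be the integral of the squared difference between the square roots of the densities of $w_{10}$ and $w_{00}$. Integrating (\ref{eq:hellinger}) over the fiber at $x$ gives $\E H\le(\ell+\log2N)W/\sqrt N$. By Cauchy--Schwarz,
\[
\alpha^2\le2H(\|w_{00}\|+\|w_{10}\|)\le H(4W+2\alpha).
\]
Thus $\alpha>\theta W$ implies $H\ge\theta^2W/6$. By Markov's inequality,
\[
\PP(\alpha>\theta W)\le\zeta:=6(\ell+\log2N)N^{-1/4},
\]
and the same bound holds for $\beta$. For every $t\ge\theta W$, Theorem~\ref{thm:sse} now yields
\[
\PP(\alpha>t,\ \beta>t)\le\max\{\PP(\alpha>t),\PP(\beta>t)\}^{1+\delta}\le\zeta^\delta\big(\PP(\alpha>t)+\PP(\beta>t)\big).
\]
Consequently,
\[
\E\big[\min(\alpha,\beta)\mathbf 1\{\min(\alpha,\beta)>\theta W\}\big]
=\int_0^\infty\PP\big(\min(\alpha,\beta)>\max(t,\theta W)\big)\,dt\le\zeta^\delta\,\E(\alpha+\beta).
\]
Take expectations in Lemma~\ref{lem:calculus}(b) and integrate over $x$. The integrals of $\E\|e_1\|$, $\E\|e_2\|$ and $\E(\alpha+\beta)$ are at most $\Int A/N$, $\Lambda\Int Q/N$ and $2(\Lip A+\Lambda\Lip Q)/N$, respectively. Finally, $\theta\le N^{-\delta/4}$ and $\zeta^\delta\le6(\ell+\log2N)N^{-\delta/4}$.
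\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:planted}]
We may assume $C_0B^2\le N^{1/8}$, since otherwise the claimed bound exceeds one for large $C$.

\emph{The smoothed scheme.} For an arbitrary dataset $D$, let $P_0(D)$ give the example $(j,u)$ mass $\min(D(u,j),N)/N$. For the planted dataset $\sum_i(a_i+b_i)$, this is the true data model. The family $P_0$ has $\Lip P_0\le1$ and range at most $(d+1)\log2$. Also $\Int P_0=0$, because $a$ and $b$ affect different atoms. The recursion (\ref{eq:run}) now defines all laws of the scheme as families.

Define their smoothed versions by $\tilde P_0=P_0$ and, in program $r$,
\[
\tilde Q_r=\sum_{s<r}\tilde P_s,\qquad\tilde A_0=A_0,\qquad\tilde A_k=K_k\,\G(S\tilde A_{k-1},S\tilde Q_r),\qquad\tilde P_r=\tilde A_B .
\]
For each smoothed family, put $\Err\tilde F=\sup_D\|\tilde F(D)-F(D)\|$.

\emph{Growth over the rounds.} Suppose $\tilde Q_r$ has range at most $\ell_r$. By Lemma~\ref{lem:call}, all the $\tilde A_k$ and $\tilde Q_{r+1}$ have range at most $B(\ell_r+\log4N)+\log2$. As $\log N\le d$, every range that occurs is at most $\Lambda^{CR}d$.

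Each $\Phi\in\{\Lip,\Int,\Err\}$ satisfies $\Phi(\tilde A_0)=0$ and a recursion
\begin{equation}\label{eq:recursion}
\Phi(\tilde A_k)\le(1+3/B)\Phi(\tilde A_{k-1})+3\Lambda\Phi(\tilde Q_r)+t_\Phi,
\end{equation}
with $t_\Phi$ given below. Since $\sum_{k<B}(1+3/B)^k\le7B$, this implies
\[
\Phi(\tilde A_k)\le7B\big(3\Lambda\Phi(\tilde Q_r)+t_\Phi\big),\qquad
\Phi(\tilde Q_{r+1})\le22\Lambda^2\Phi(\tilde Q_r)+7Bt_\Phi .
\]
All values of $\Phi$ are therefore at most $\Lambda^{CR}(\Phi(\tilde P_0)+t_\Phi)$. We use this three times, enlarging $C$ as needed.
\begin{itemize}[nosep]
\item For $\Lip$, Lemma~\ref{lem:call} gives (\ref{eq:recursion}) with $t_{\Lip}=0$. Thus every $\Lip$ is at most $\Lambda^{CR}$.
\item For $\Int$, the same lemma then allows $t_{\Int}=\Lambda^{CR}dN^{-\delta/4}$.
\item For $\Err$, Lemmas~\ref{lem:calculus}(a) and~\ref{lem:smooth} allow $t_{\Err}=\Lambda^{CR}N^{-1/2}$.
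\end{itemize}
Hence $F=\tilde P_{R+1}$ satisfies
\begin{equation}\label{eq:final}
\Lip F\le\Lambda^{CR},\qquad\Int F\le\Lambda^{CR}dN^{-\delta/4},\qquad\Err F\le\Lambda^{CR}N^{-1/2}.
\end{equation}
A call does not increase the mass of the state, so also $\|F(D)\|\le1+B/N\le2$.

\emph{Small mixed differences preclude pairing.} Fix $x,y\in\R^d$ and let $(a,b)$ be a $\delta$-pair. The quantity $\|y-b\|^2$ is at least the Hamming distance from $b$ to the sign vector of $y$. Given $a$, this distance stochastically dominates a $\mathrm{Binomial}(d,\delta)$ variable. The Chernoff and Hoeffding bounds give
\[
\PP(\|y-b\|^2\le\delta d/2\mid a)\le e^{-\delta d/8},\qquad\PP(\|x-a\|^2\le\delta d/2)\le e^{-d/4},
\]
and likewise with $a$ and $b$ exchanged.

Write the planted dataset as $D=D'+a_i+b_i$, and let $E_i=E(a_i,b_i)$. Then
\[
F(D)(E_i)\le F(D')(E_i)+|\Delta_{a_i}F(D')|(E_i)+|\Delta_{b_i}F(D')|(E_i)+\|\Delta_{a_i}\Delta_{b_i}F(D')\| .
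\]
The pair is independent of $D'$. The second measure on the right does not involve $b_i$, and the third does not involve $a_i$. Taking expectations and summing over $i$, we obtain
\[
\E\,P_{R+1}(D)\Big(\bigcup_iE_i\Big)\le\Err F+\Int F+\big(2Ne^{-d/4}+2\Lip F\big)e^{-\delta d/8}.
\]
Since $N\le e^{d/4}$, we have $e^{-\delta d/8}\le N^{-\delta/2}$, and (\ref{eq:final}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=\lceil\exp(\varepsilon^2d/200)\rceil$. For small $c$, condition (\ref{eq:budget}) makes $\varepsilon^2\delta d$ larger than any given constant. It also ensures that $4/\varepsilon\le N\le e^{\varepsilon^2d/100}$ and that the bound in Proposition~\ref{prop:planted} is at most $\varepsilon/128$. Consider three events for the planted dataset.
\begin{itemize}[nosep]
\item $P_{R+1}(\bigcup_iE_i)\le\varepsilon/16$. By Markov's inequality, this fails with probability at most $1/8$.
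\item $N^{-1}\sum_i\|a_i-b_i\|^2\le8\delta d$. The mean is $4\delta d$, so this fails with probability at most $1/2$.
\item $|\langle a_i,b_j\rangle|\le\varepsilon d/4$ for all $i\ne j$. This fails with probability at most $2N^2e^{-\varepsilon^2d/32}\le1/8$.
\end{itemize}
Fix a dataset for which all three hold. Then $W_2^2(q_0,q_1)\le8\delta d$, and the independent coupling costs at most $(1+\varepsilon/4)2d+4d/N$. This proves (a).

For (b), glue optimal couplings to $(X,Y)$. This gives indices $I,J$ with $\E\|X-a_I\|^2$ and $\E\|Y-b_J\|^2$ at most $\varepsilon^2\delta d/32$. Each of these squared distances exceeds $\delta d/2$ with probability at most $\varepsilon^2/16$. The output given survival lies in $\bigcup_iE_i$ with probability at most $\varepsilon/8$. Thus $\PP(I=J)\le\varepsilon/8+\varepsilon^2/8\le\varepsilon/4$, and $\E\|a_I-b_J\|^2\ge(1-\varepsilon/4)^2\,2d$. By the triangle inequality and $\delta\le1/4$,
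\[
\|X-Y\|_{L^2}\ge(1-\varepsilon/4)\sqrt{2d}-2\varepsilon\sqrt{\delta d/32}\ge(1-3\varepsilon/8)\sqrt{2d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cfm}]
Put $n=B^4$ and $h=1/n$. In round $R$, draw a path and a uniform $t\in[0,1)$, and train on the input $(t,X_t)$ and the target $X_{\min(t+h,1)}$. The final program draws a path and a uniform $\tau\in[0,h)$, and sets $Y_0=X_\tau$. For $k=0,\dots,n-1$, it obtains $Y_{k+1}$ from the model at $(t_k,Y_k)$, where $t_k=\tau+kh$. It outputs $(X_0,Y_n)$.

Given $\tau$, induction shows that $Y_k\sim p_{t_k}$ for $k<n$ and that $Y_n\sim p_1$. We have therefore built a covered $(R,2B^4,B^4L)$-scheme whose output has marginals $p_0,p_1$. Theorem~\ref{thm:lower} gives $q_0,q_1$ with $W_2^2(q_0,q_1)\le8\delta d$ and $\|Y_n-X_0\|_{L^2}\ge(1-3\varepsilon/8)\sqrt{2d}$.

Condition on $\tau$, and split each increment $Y_{k+1}-Y_k$ into its conditional mean given the past and a martingale difference. Each increment has $L^2$ norm at most $hB$, so the martingale differences sum to a vector of $L^2$ norm at most $B\sqrt h$. By Taylor's formula and (\ref{eq:marginal}), the $k$th conditional mean has norm at most $h\|u_{t_k}(X_{t_k})\|_{L^2}+h^2B/2$. The average over $\tau$ of $\sum_kh\|u_{t_k}(X_{t_k})\|_{L^2}^2$ is $\PE$. Using Cauchy--Schwarz and $\|Y_0-X_0\|_{L^2}\le hB$, we find
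\[
\|Y_n-X_0\|_{L^2}\le\sqrt{\PE}+B\sqrt h+3hB/2\le\sqrt{\PE}+1 .
\]
Since $1\le(\varepsilon/8)\sqrt{2d}$, it follows that $\PE\ge(1-\varepsilon/2)^2\,2d\ge(1-\varepsilon)2d$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi_r$ be the law returned by model $r$ at the input ``pair'', and let $\pi_r^0,\pi_r^1$ be its marginals. A run makes at most four calls and survives with probability at least $1/2$. Hence the input ``pair'' has training mass at least $1/6$, and the training measure of the inputs $(j,\cdot)$ is at least $(\pi_r^j+q_j)/12$. The scheme is therefore covered with $L=12$.

At $(j,x)$, model $r$ returns $1$ with probability $h_r^j(x)$, where $h_r^j=d\pi_r^j/d(\pi_r^j+q_j)$. Put $\bar c(x_0,x_1)=\|x_0-x_1\|^2/(4d)$. Then $\pi_1=q_0\otimes q_1$ and
\[
\pi_{r+1}\propto(1-\gamma f_r)\,\pi_r,\qquad f_r=\frac{\bar c+\kappa h_r^0(x_0)+\kappa h_r^1(x_1)}{1+2\kappa}\in[0,1].
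\]

We next choose a coupling $\pi^*$ for comparison. Partition $[-1,1]^d$ into $\lceil8/\eta\rceil^d$ equal cubes. Draw a pair from an optimal coupling, and independently resample each endpoint from its marginal conditioned on its cube. The resulting law $\pi^*$ couples $q_0$ and $q_1$. Each endpoint moves by at most $\eta\sqrt d/4$, and $\KL(\pi^*\|\pi_1)$ is the mutual information between the two cubes. Thus
\[
\E_{\pi^*}\bar c\le\frac{W_2^2(q_0,q_1)}{4d}+\frac\eta2,\qquad\KL(\pi^*\|\pi_1)\le d\log\lceil8/\eta\rceil\le\gamma^2R .
\]

The inequalities $u\le-\log(1-u)\le u+u^2$ on $[0,1/2]$ give
\[
\KL(\pi^*\|\pi_{r+1})-\KL(\pi^*\|\pi_r)\le\gamma\,(\E_{\pi^*}f_r-\E_{\pi_r}f_r)+\gamma^2 .
\]
Summing shows that the average of $\E_{\pi_r}f_r-\E_{\pi^*}f_r$ over $r\le R$ is at most $2\gamma$. By Cauchy--Schwarz,
\[
\int h_r^j\,d(\pi_r^j-q_j)=\frac12\int(2h_r^j-1)^2\,d(\pi_r^j+q_j)\ge\TV(\pi_r^j,q_j)^2 .
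\]
By convexity, the output law $\bar\pi=R^{-1}\sum_{r\le R}\pi_r$ therefore satisfies
\[
\E_{\bar\pi}\bar c+\kappa\sum_{j=0,1}\TV(\bar\pi^j,q_j)^2\le\E_{\pi^*}\bar c+2\gamma(1+2\kappa)=\E_{\pi^*}\bar c+\eta/2 .
\]
This gives the cost bound. The right side is at most $2$, so each total variation distance is at most $\sqrt{2/\kappa}=\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the lower bound, apply Theorem~\ref{thm:lower} with $\varepsilon=1/2$ and $\delta=1/16$. Under (\ref{eq:budget}), a scheme with marginal errors at most $d/2048$ has cost at least $d$ on an instance with $W_2^2\le d/2$, so it does not solve OT.

For the upper bound, model $r$ takes a uniform input $j\in\{0,1\}$, and its target is a list of $B^r$ independent samples of $q_j$. Each example concatenates the answers to $B$ calls to the preceding model. This is covered with $L=2$. After $R=\lceil(d+8)/\log_2B\rceil$ rounds, draw one list for each marginal, match the two lists optimally, and output a uniformly chosen matched pair.

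The marginals of this pair are exact. Each empirical measure has expected total variation error at most $\frac12\sqrt{2^d/B^R}\le1/32$. On $\cube$, the function $W_2^2$ is $4d$-Lipschitz in each argument with respect to total variation. The cost is therefore at most $W_2^2(q_0,q_1)+d/4$.
\end{proof}

\end{document}
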